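# Learning control variables and instruments as representations: when does a passed test identify a causal effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence of an instrument and the outcome, given the treatment and controls, is used as evidence that a treatment effect is identified. This study determines when that evidence survives if instruments and controls are arbitrary learned functions of the covariates. The usual appeal to faithfulness fails here, because false passes occur on open sets of models. We show that the answer depends on a geometric property of the distribution of the prognostic score, which we call curvature. If it holds, every representation that passes the test is valid, in every structural model and for almost every value of four parameters governing assignment errors. If it fails, a confounded model passes for all values of these parameters. Neither statement requires smoothness or restricts the covariates. Generically, $k$ outcome moments can support $2k-1$ continuous learned controls and no more. We also construct a finite-sample confidence interval for the average treatment effect that allows unrestricted confounding and shrinks to a point when curvature holds and an instrument exists.

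## 1 Introduction

Most evaluations based on observational data assume selection on observables (SOO). One can seek evidence for this assumption by finding a variable $Z$ that shifts the treatment $D$ given controls $X$, yet is independent of the outcome $Y$ given $(D,X)$. Under causal faithfulness, this pattern implies both SOO and the validity of $Z$ as an instrument (Entner et al., 2013; Huber and Kueck, 2022). Apfel, Hatamyar, Huber and Kueck (2024), henceforth AHHK, remove the need to name $Z$ in advance by trying each recorded variable in turn.

Their search presumes that the instrument is one of the recorded variables. When the covariates $Q$ are texts, images or many overlapping indicators, instruments and controls are unknown functions of $Q$. The deep learning methods for separating them that AHHK discuss take SOO for granted. One would like to learn the representation and test identification together.

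The obstacle is that faithfulness excludes a null set of models for each partition of the variables. There are uncountably many representations, and the union of their null sets contains open sets. Sample splitting does not help, since the misleading independence holds in the population.

This paper makes three contributions.

1. We give a necessary and sufficient condition for the test to be reliable after an unrestricted search over representations (Theorems 1 and 2). The condition involves only the observed distribution.
2. We show that, for generic outcome regressions, it holds exactly when the dimension of the true controls is less than twice the number of outcome moments used (Theorem 3). The dimension of $Q$ is irrelevant.
3. We turn the underlying inequality into a confidence interval that works with any sufficiently accurate learners (Theorem 4).

The idea is as follows. Under confounding, each treatment arm is a mixture of latent types. A change in the mixture weights moves the outcome distribution along a straight line. Units with different propensity scores move by different amounts. They can therefore keep sharing outcome distributions only if the observed distributions fill out parts of these lines. When the data show no such flat parts, a passed test cannot be due to confounding.

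Section 2 introduces the test and the assumptions. Section 3 states the main results, Section 4 presents the selection method, and Section 5 concludes. The appendix contains a literature review and all proofs.

## 2 Identifying assumptions and learned conditional independence

The treatment $D$ is binary, and the pre-treatment covariates $Q$ take values in a standard Borel space. The potential outcomes $Y(0),Y(1)$ lie in a compact set $\mathcal Y\subset[0,1]$. The average treatment effect (ATE) is $\tau=E[Y(1)-Y(0)]$.

Fix a continuous map $h:\mathcal Y\to[0,1]^k$ with first coordinate $h_1(y)=y$, where $1\le k\le\infty$. Taking $k=1$ gives the mean independence test of AHHK. Taking $h=(y,y^2,\dots)$ gives full conditional independence. Let $\mathcal K$ be the compact convex set of possible values of $E[h(Y)]$, and define

$$
\pi(q)=P(D=1\mid Q=q),\qquad F_d(q)=E[h(Y)\mid D=d,Q=q].
$$

Following Hansen (2008), we call $F=(F_0,F_1)\in\mathcal K^2$ the prognostic score. We often omit the argument $Q$. With $\mu_d$ the first coordinate of $F_d$, the adjusted effect and the selection biases are

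$$
\theta=E[\mu_1-\mu_0],\qquad b_d(q)=E[Y(d)\mid Q=q]-\mu_d(q).
$$

Thus $\tau-\theta=E[b_1-b_0]$.

A *representation* is any Borel function $X=\phi(Q)$ with values in a standard Borel space. It serves as the control, and all remaining information in $Q$ serves as the instrument. It *passes* the test if

$$
E[h(Y)\mid D,Q]=E[h(Y)\mid D,X]\quad\text{a.s.}\tag{1}
$$

It is *accepted* if it passes and the instrument is relevant, meaning $\operatorname{Var}(\pi\mid X)>0$ a.s. Under common support, $X$ passes exactly when $F$ is a function of $X$, and adjustment for $X$ then yields $\theta$. In particular, $X=F$ always passes.

**Example.** Let $Q$ be uniform on $(0.4,0.6)\times(0.2,0.4)\times(0.6,0.8)$, and let $U$ be a binary unobservable with

$$
\pi(Q)=Q_1,\qquad P(U=1\mid D=0,Q)=Q_2,\qquad P(U=1\mid D=1,Q)=Q_3 .
$$

If $Y(0)=Y(1)=U$, then $X=(Q_2,Q_3)$ is accepted, although $\theta=0.4$ and $\tau=0$. After any sufficiently small $C^1$ perturbation, these three probabilities still form a coordinate system, and the last two are again an accepted representation. The same holds for every $h$ and every outcome that depends on $Q$ only through $(D,U)$.

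As in AHHK, controls and instruments together exhaust $Q$. This requirement cannot be dropped. Suppose that $Y\perp\!\!\!\perp Q\mid D,X$, that $v=\operatorname{Var}(\pi\mid X)$ is bounded away from zero, and that $Q$ contains an independent uniform noise variable $N$. With $\bar\pi=E[\pi\mid X]$ and small $c>0$, put

$$
Z=1\bigl\{N\le \tfrac12+c\,[\bar\pi+\bar\pi(1-\bar\pi)(\pi-\bar\pi)/v]\bigr\}.
$$

Then $P(Z=1\mid Y,D,X)=\frac12+cD$. Hence $Z$ is relevant and independent of $Y$ given $D$ alone, and it would certify the raw difference in means.

We now state the assumptions, in which $D^*$ denotes a binary intended treatment.

**Assumption 1 (Causal structure).** *The observed outcome is $Y=Y(D)$. The law of $(Q,D^*,Y(0),Y(1))$, called the base model, is arbitrary.*

**Assumption 2 (Common support).** *For some $\varepsilon\in(0,\frac12)$, the intended propensity score $p(q)=P(D^*=1\mid Q=q)$ lies in $[\varepsilon,1-\varepsilon]$.*

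**Assumption 3 (Assignment errors).** *We have $D\perp\!\!\!\perp(Y(0),Y(1))\mid D^*,Q$. The share of units in arm $d$ who are there by accident is*

$$
u_d(q)=P(D^*\ne d\mid D=d,Q=q)=\xi_{d0}(1-p(q))+\xi_{d1}p(q),
$$

*where $\xi\in[0,a]^4$ and $0<a\le\varepsilon/2$.*

Assumption 3 takes the place of faithfulness. We fix any base model and ask what holds for Lebesgue-almost every $\xi$, or with high probability when $\xi$ is uniform. The scale $a$ may be arbitrarily small, and the representation may be chosen with full knowledge of the base model and of $\xi$.

Such errors exist for every base model. Put

$$
\pi=\frac{p-u_0}{1-u_0-u_1}.
$$

Switch $D^*=1$ to $D=0$ with probability $u_0(1-\pi)/p$, and switch $D^*=0$ to $D=1$ with probability $u_1\pi/(1-p)$. Then $\pi\in[\varepsilon/2,1-\varepsilon/2]$. Since $u_d$ and its slope $u_d'$ in $p$ are at most $\frac14$ in absolute value,

$$
\frac{d\pi}{dp}=\frac{1-(1-\pi)u_0'+\pi u_1'}{1-u_0-u_1}\in\Bigl[\frac34,\frac52\Bigr].\tag{2}
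$$

Let $\nu_d=E[h(Y(d))\mid D^*=d,Q]$ and $\kappa_d=E[h(Y(d))\mid D^*\ne d,Q]-\nu_d$. Neither depends on $\xi$. Writing $\kappa_{d,1}$ for the first coordinate, we have

$$
F_d=\nu_d+u_d\kappa_d,\qquad b_0=(p-u_0)\kappa_{0,1},\qquad b_1=(1-p-u_1)\kappa_{1,1}.\tag{3}
$$

Thus the errors neither create nor remove selection bias. Moreover, $|b_d|\le|\kappa_{d,1}|\le1$ and $|b_0|+|b_1|\le1$.

## 3 Testing based on learned representations

An *arm-$d$ segment* is a pair $(x,v)$ with $x,x+v\in\mathcal K^2$ and $v_{1-d}=0$. Along it, only the moments of arm $d$ change. For a Borel set $T$, define

$$
\ell_d(T)=\sup_{(x,v)}\ |v_{d,1}|\cdot\operatorname{Leb}\{t\in[0,1]:x+tv\in T\},\qquad \ell=\max(\ell_0,\ell_1),
$$

where the supremum runs over arm-$d$ segments. This is the largest length of a segment's intersection with $T$, measured in units of the mean outcome.

**Definition.** A law $\rho$ on $\mathcal K^2$ is *curved* if $\rho(T)=1$ for some Borel set $T$ with $\ell(T)=0$.

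Discrete laws and laws on a sphere are curved. For $k=1$, so is any law on the graph of a strictly monotone function, even a linear one. A law with a Lebesgue density is not curved.

Let $\rho_\xi$ be the law of $F(Q)$. We measure the strength of the instrument by

$$
\sigma=\min_{m}E\bigl[\,|\pi-m|\ \big|\ F\bigr].
$$

Both $\rho_\xi$ and $\sigma$ are determined by the observed distribution. The first theorem uses them to bound the unobserved bias.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $d\in\{0,1\}$ and $\alpha\in(0,1)$. Outside a set of $\xi$ of probability at most $\alpha$,*

$$
\Bigl(E\bigl[\sqrt{|b_d|\,\sigma}\ 1\{F\in T\}\bigr]\Bigr)^2\le\frac{3\,\ell_d(T)}{a\,\alpha}\qquad\text{for all Borel sets }T.\tag{4}
$$

The set $T$ may be chosen after seeing the observed distribution, and the constant depends neither on $k$ nor on the covariates. As a result, one null set of values of $\xi$ serves all representations.

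**Corollary 1.** *For almost every $\xi$, the following holds simultaneously for all $T$ with $\ell(T)=0$ and all representations $X$ that pass:*

$$
E[Y(d)\mid D,Q]=E[Y\mid D=d,X],\qquad d=0,1,\tag{5}
$$

*almost surely on $\{F\in T,\ \operatorname{Var}(\pi\mid X)>0\}$. In particular, if $\rho_\xi$ is curved and some representation is accepted, then $\theta=\tau$.*

Equation (5) combines the mean versions of SOO and instrument validity. For representations listed in advance, curvature is unnecessary.

**Corollary 2.** *Fix countably many representations that do not depend on $\xi$. For almost every $\xi$, each of them that passes satisfies (5) almost surely on $\{\operatorname{Var}(\pi\mid X)>0\}$.*

With $k=1$, this covers the partitions of AHHK. For an unrestricted search, curvature is exactly the right condition. Below, $\|\rho-\rho'\|=\sup_T|\rho(T)-\rho'(T)|$.

**Theorem 2.** *Let $\rho$ be any law on $\mathcal K^2$.*

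*(a) If $\rho$ is curved, then in every base model and for almost every $\xi$, the existence of an accepted representation implies*

$$
|\theta-\tau|\le\|\rho_\xi-\rho\| .
$$

*(b) If $\rho$ is not curved, there are a base model and a constant $c>0$ such that, for every $\xi\in[0,a]^4$, some representation is accepted and $|\theta-\tau|\ge c$. In this model, $\|\rho_\xi-\rho\|\to0$ as $\xi\to0$.*

The model in (b) can be tailored to the data. Take any observed law with score distribution $\rho$ in which $\pi\in[\varepsilon,1-\varepsilon]$ has a conditional density given $F$. The construction reproduces that law at $\xi=0$, once an independent noise variable is added to $Q$.

It remains to ask whether correct models are curved. Suppose that $Q$ is an unknown invertible transformation of a relevant instrument $Z$ and controls $X\in\mathbb R^r$ satisfying (1). Then $F=g(X)$, however complicated the transformation is.

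**Theorem 3.** *Let $k<\infty$, let $X$ take values in an open set $O\subset\mathbb R^r$ with $r\ge1$, and let $g:O\to\mathbb R^{2k}$ be smooth. For almost every polynomial map $P$ of degree at most $r+1$ such that $g+P$ takes values in $\mathcal K^2$, the law of $(g+P)(X)$ is*

*(a) curved if $r<2k$;*

*(b) not curved if $r\ge2k$ and $X$ has a density.*

A test of means therefore generically supports only one continuous learned control. For a binary outcome, no further moments are available. For a continuous outcome, any finite number of controls can be supported by using enough moments, and the transformation that mixes $Z$ with $X$ never has to be recovered.

## 4 Selection method

Let $k<\infty$, and let $Q_1,\dots,Q_n$ be the covariates of a random sample. Fix a resolution $\eta>0$ and a level $\alpha\in(0,1)$. The method has three steps.

(1) Estimate $F$ and $\pi$ by any learners $\hat F$ and $\hat\pi$ with values in $[0,1]^{2k}$ and $[0,1]$. Let $\hat\theta$ be the sample mean of $\hat\mu_1-\hat\mu_0$.

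(2) Cover $\mathbb R^{2k}$ by a grid of half-open cubes of side $\eta$, with an independent uniform random shift. Assign unit $i$ to the cube containing $\hat F(Q_i)$. The cube is the learned control, and the variation of $\hat\pi$ within it is the learned instrument. Let $\hat s_c$ be the mean absolute deviation of $\hat\pi$ from its median among the units in cube $c$.

(3) For $\gamma\in(0,1]$, consider sets $\mathcal T$ of occupied cubes with $\hat s_c\ge\gamma$. Let $o(\mathcal T)$ be the share of units outside these cubes, and let $\mathcal T^+$ be the union of the concentric half-open cubes $c^+$ of side $3\eta$. Report $\hat\theta\pm R$, where

$$
R=\sqrt{\frac{2\log(2/\alpha)}n}+\inf_{\gamma,\mathcal T}\Bigl\{2\,o(\mathcal T)+\frac{12\eta}{\gamma}+9^k\sqrt{\frac{20\,\ell(\mathcal T^+)}{a\alpha\gamma}}\Bigr\}.\tag{6}
$$

Call unit $i$ *accurate* if $\|\hat F(Q_i)-F(Q_i)\|_\infty\le\eta$ and $|\hat\pi(Q_i)-\pi(Q_i)|\le\eta$.

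**Assumption 4 (Accuracy of the learners).** *With probability at least $1-\beta$, at most $\eta n$ units are inaccurate.*

If the learners are trained on a separate sample and have $L^2$ error $o_P(\eta^{3/2})$, Markov's inequality gives $\beta\to0$. Under the rate $o_P(n^{-1/4})$ assumed by AHHK, the choice $\eta=n^{-1/(2k+4)}$ meets all rate conditions below.

**Theorem 4.** *(a) Under Assumptions 1–4, for every base model and every $n$,*

$$
P(|\hat\theta-\tau|\le R)\ge1-2\alpha-\beta,
$$

*where the probability is over uniform $\xi$, the data and the grid.*

*(b) Fix a base model and a value of $\xi$ for which $\rho_\xi$ is curved and some representation is accepted. Suppose that $\eta\to0$, that $n\eta^{2k}\to\infty$, and that separately trained learners have $L^2$ error $o_P(\eta^{3/2})$. Then $R\to0$ in probability.*

Part (a) assumes neither SOO, nor curvature, nor the existence of an instrument. Any particular $(\gamma,\mathcal T)$, and any upper bound on $\ell(\mathcal T^+)$, may be used in (6) without losing coverage. Because coverage is averaged over $\xi$, the result does not conflict with the impossibility theorem of Robins et al. (2003).

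## 5 Conclusion

We characterized when the instrument-based test of identification remains reliable under unrestricted representation learning. The distribution of the prognostic score must be curved. For generic outcome regressions, this means using more than half as many outcome moments as there are true controls.

The results concern a binary treatment and a bounded outcome, and genericity is defined through Assumption 3. The qualitative conclusions do not depend on the error scale $a$. The confidence interval does, so $a$ should be treated as a sensitivity parameter. Its constants are conservative, and we make no claim about its optimality or its performance at usual sample sizes.

## A Literature review

The conditional independence in (1) was used by de Luna and Johansson (2014) to test SOO given a valid instrument. Entner et al. (2013), Huber and Kueck (2022) and AHHK use it to test both assumptions jointly. These are the studies closest to ours. Their guarantees concern finitely many subsets of the recorded variables. Shah et al. (2022) assume that one parent of the treatment is known and connect the search for an adjustment set to invariant representation learning. Hassanpour and Greiner (2020) learn instruments and controls as representations under SOO. To our knowledge, no earlier result characterizes when the joint test is valid over all representations.

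A second literature examines faithfulness itself. Meek (1995) shows that it holds for almost all parameters of a discrete Bayesian network. Silva and Evans (2016) obtain bounds from user-specified relaxations, and Bucur et al. (2017) use priors on linear Gaussian models. Our finite-dimensional perturbation of an arbitrary model borrows from prevalence (Hunt et al., 1992) and smoothed analysis (Spielman and Teng, 2004).

Work on invalid instruments, such as Sun et al. (2023) and the studies surveyed by Kang et al. (2024), aims at instrumental variable estimation from a given list of candidates. The fact that varying mixture weights trace out flat families of conditional distributions underlies Henry et al. (2014).

Lemma 1 adapts the energy method that Kaufman (1968) used to prove Marstrand's projection theorem. It is related to the almost sure injectivity results of Barański et al. (2020), which rest on dimension conditions. The use of Rainwater's lemma to decompose a measure along one-dimensional pieces follows Alberti and Marchese (2016).

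## B Proof of Theorem 1 and its corollaries

We first prove a general inequality. Let $\mathcal X$ be a compact metric space, and let $G(q,u)\in\mathcal X$ and $w(q)\in[0,1]$ be Borel functions. Let $\zeta$ be uniform on $[0,a]^2$, and let $V$ be uniform on $[0,a]$ and independent of $Q$. Define

$$
H_\zeta(q)=G\bigl(q,\ \zeta_0(1-p(q))+\zeta_1p(q)\bigr),\qquad \lambda(T)=E\bigl[w(Q)1\{G(Q,V)\in T\}\bigr].
$$

For a set $A$ of covariate values, let $s(A)=\min_mE[|p-m|\mid Q\in A]$, with $s(A)=0$ if $A$ is null. Let $s_\zeta=\min_mE[|p-m|\mid H_\zeta]$. Expectation over $\zeta$ is written $E_\zeta$.

**Lemma 1.** *(a) Let $\mathcal C$ be a finite family of Borel sets covering each point at most $N$ times. There is a function $\mathcal E(\zeta)\ge0$ with $E_\zeta\mathcal E\le N$ such that, for almost every $\zeta$, all $\mathcal C'\subset\mathcal C$ and all Borel sets $A_C\subset H_\zeta^{-1}(C)$,*

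$$
\Bigl(\sum_{C\in\mathcal C'}\sqrt{s(A_C)}\ E[\sqrt w\,1_{A_C}]\Bigr)^2\le N\,\mathcal E(\zeta)\,\lambda\Bigl(\bigcup\mathcal C'\Bigr).
$$

*(b) There is a function $\mathcal E_\infty(\zeta)\ge0$ with $E_\zeta\mathcal E_\infty\le1$ such that, for almost every $\zeta$ and all Borel $T$,*

$$
\bigl(E[\sqrt{w\,s_\zeta}\,1\{H_\zeta\in T\}]\bigr)^2\le\mathcal E_\infty(\zeta)\,\lambda(T).
$$

*Proof.* (a) Fix $q,q'$ with intended propensities $p,p'$. The linear map

$$
\zeta\mapsto\bigl(\zeta_0(1-p)+\zeta_1p,\ \ \zeta_0(1-p')+\zeta_1p'\bigr)
$$

sends $[0,a]^2$ into itself and has determinant $p'-p$. A change of variables gives

$$
|p-p'|\ P_\zeta\bigl(H_\zeta(q)\in C,\ H_\zeta(q')\in C\bigr)\le P(G(q,V)\in C)\,P(G(q',V)\in C).\tag{7}
$$

With $Q'$ an independent copy of $Q$, put

$$
e_\zeta(C)=E\bigl[w(Q)\,|p(Q)-p(Q')|\ 1\{H_\zeta(Q)\in C,\ H_\zeta(Q')\in C\}\bigr].
$$

By (7) and Fubini's theorem, $E_\zeta e_\zeta(C)\le\lambda(C)\,P(G(Q,V)\in C)$. Hence $e_\zeta(C)=0$ almost surely when $\lambda(C)=0$, and

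$$
\mathcal E(\zeta)=\sum_{C:\ \lambda(C)>0}\frac{e_\zeta(C)}{\lambda(C)}
$$

has mean at most $N$.

Restrict both $Q$ and $Q'$ to $A_C$ and integrate over $Q'$ first. This gives

$$
e_\zeta(C)\ge E[w1_{A_C}]\,P(A_C)\,s(A_C)\ge s(A_C)\bigl(E[\sqrt w\,1_{A_C}]\bigr)^2,
$$

where the second step is the Cauchy–Schwarz inequality. Applying that inequality again,

$$
\Bigl(\sum_{C\in\mathcal C'}\sqrt{e_\zeta(C)}\Bigr)^2\le\mathcal E(\zeta)\sum_{C\in\mathcal C'}\lambda(C)\le N\,\mathcal E(\zeta)\,\lambda\Bigl(\bigcup\mathcal C'\Bigr).
$$

(b) Take nested finite Borel partitions $\mathcal C_j$ of $\mathcal X$ whose mesh tends to zero. Let $\mathcal E_j$ be given by (a) with $N=1$, and put $\mathcal E_\infty=\liminf_j\mathcal E_j$. Fatou's lemma gives $E_\zeta\mathcal E_\infty\le1$. Fix $\zeta$ such that $\mathcal E_\infty(\zeta)<\infty$ and (a) holds for all $j$.

Let $s_j$ equal $s(H_\zeta^{-1}(C))$ on $\{H_\zeta\in C\}$, for $C\in\mathcal C_j$. By martingale convergence, the conditional mean of $|p-m|$ given the cell converges a.s. to its conditional mean given $H_\zeta$, for every rational $m$. These means are 1-Lipschitz in $m$, so convergence is uniform on $[0,1]$. Thus $s_j\to s_\zeta$ a.s.

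For closed $T$, let $T_j$ be the union of the cells of $\mathcal C_j$ that meet $T$. Then $T_j\downarrow T$, and (a) gives

$$
\bigl(E[\sqrt{w\,s_j}\,1\{H_\zeta\in T\}]\bigr)^2\le\mathcal E_j(\zeta)\,\lambda(T_j).
$$

Taking lower limits proves the claim for closed $T$. It extends to Borel sets by inner regularity of the finite measure $T\mapsto E[\sqrt{w\,s_\zeta}\,1\{H_\zeta\in T\}]$. ∎

*Proof of Theorem 1.* By symmetry, take $d=0$. Fix $(\xi_{10},\xi_{11})$, which fixes $F_1$. Apply Lemma 1 with

$$
\zeta=(\xi_{00},\xi_{01}),\qquad G(q,u)=\bigl(\nu_0(q)+u\kappa_0(q),\ F_1(q)\bigr),\qquad w=|\kappa_{0,1}|.
$$

By (3), $H_\zeta=F$. For each $q$, the path $G(q,u)$, $u\in[0,1]$, is an arm-0 segment with $|v_{0,1}|=w(q)$. Therefore

$$
\lambda(T)\le\ell_0(T)/a.\tag{8}
$$

We have $|b_0|\le w$, and (2) gives $\sigma\le\frac52s_\zeta$. The left side of (4) is thus at most $\frac52\mathcal E_\infty\ell_0(T)/a$. By construction, $\mathcal E_\infty$ is jointly measurable in all four coordinates of $\xi$ and has mean at most one. Markov's inequality completes the proof. ∎

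*Proof of Corollary 1.* Let $\alpha\to0$ along a sequence. For almost every $\xi$ and every $T$ with $\ell(T)=0$, Theorem 1 gives $b_0=b_1=0$ a.s. on $\{F\in T,\ \sigma>0\}$.

If $X$ passes, then $F$ is a function of $X$. The event $\{\sigma=0\}$ is determined by $F$, and on it $\pi$ is a.s. a function of $F$. Hence

$$
\operatorname{Var}(\pi\mid X)>0\ \Longrightarrow\ \sigma>0\quad\text{a.s.}\tag{9}
$$

Finally, $b_d=0$ implies $\kappa_{d,1}=0$ by (3). Then $E[Y(d)\mid D,Q]=\mu_d(Q)$, which equals $E[Y\mid D=d,X]$ by (1). ∎

*Proof of Corollary 2.* It suffices to treat one representation. By a Borel embedding, assume that $X=\phi(Q)\in[0,1]$. Repeat the proof of Theorem 1 with $(G(q,u),\phi(q))$ in place of $G(q,u)$, so that $H_\zeta=(F,X)$.

If $X$ passes, then $F=g(X)$ for a Borel map $g$, which may depend on $\xi$. Put $T=\{(g(x),x):x\in[0,1]\}$. For each $q$ with $w(q)>0$, at most one $u$ gives a point of $T$, so $\lambda(T)=0$. Lemma 1(b) yields $w\,s_\zeta=0$ a.s. Since $s_\zeta>0$ wherever $\operatorname{Var}(\pi\mid X)>0$, equation (5) follows as above. ∎

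## C Proof of Theorem 2

(a) Choose $T$ with $\rho(T)=1$ and $\ell(T)=0$. By Corollary 1, both biases vanish a.s. on $\{F\in T\}$. Since $|b_0|+|b_1|\le1$, we get $|\theta-\tau|\le\rho_\xi(T^c)\le\|\rho_\xi-\rho\|$.

(b) We use the following lemma of Rainwater (1969); see Rudin (1980, Section 9.4). *Let $\mathcal M$ be a weakly compact convex set of probability measures on a compact metric space. If $\rho$ is singular to every member of $\mathcal M$, then $\rho$ is concentrated on a Borel set that is null for every member of $\mathcal M$.*

*Step 1: segments.* Let $\mathcal S_{d,j}$ be the compact set of arm-$d$ segments with $v_{d,1}\ge1/j$. For a law $\Lambda$ on $\mathcal S_{d,j}$, let $\lambda_\Lambda$ be the law of $x+tv$ under $\Lambda\otimes\operatorname{Leb}_{[0,1]}$. The map $\Lambda\mapsto\lambda_\Lambda$ is affine and weakly continuous, so its image is compact and convex.

Suppose that $\rho$ were singular to all these measures, for all $d$ and $j$. Intersecting the sets supplied by Rainwater's lemma would give a set $T$ with $\rho(T)=1$ and $\ell(T)=0$. As $\rho$ is not curved, there are $d$, $j$ and $\Lambda$ with $\rho'=\rho\wedge\lambda_\Lambda\ne0$. By symmetry, take $d=0$.

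*Step 2: the base model.* Start from any observed law with score $F^\circ\sim\rho$ and a propensity score $p\in[\varepsilon,1-\varepsilon]$ that has a conditional density given $F^\circ$. For instance, take $Q=(F^\circ,p)$ with $p$ uniform and independent of $F^\circ$. Outcome laws with prescribed moments can be chosen measurably, because a continuous surjection between compact metric spaces has a Borel right inverse.

Add an independent uniform variable to $Q$. Use it to mark each unit with probability $(d\rho'/d\rho)(F^\circ)$. For a marked unit, also use it to draw $(x,v,t)$ from the conditional law of $\Lambda\otimes\operatorname{Leb}$ given $x+tv=F^\circ$. On marked units,

$$
\text{the law of }(x,v,t,p)\text{ is absolutely continuous with respect to }\Lambda\otimes\operatorname{Leb}\otimes\operatorname{Leb}.\tag{10}
$$

Let $D^*$ have propensity $p$, and give $Y(d)$ the observed outcome law when $D^*=d$. When $D^*\ne d$, choose its law so that $\kappa_1=0$ for all units, $\kappa_0=(1-t)v_0$ for marked units, and $\kappa_0=0$ otherwise. This is feasible because $x_0+v_0\in\mathcal K$. At $\xi=0$, the model reproduces the observed law.

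*Step 3: verification.* By (3), for every $\xi$,

$$
\theta-\tau=E[b_0]\ge\tfrac{\varepsilon}{2}\,E[\kappa_{0,1}]=:c>0 .
$$

Unmarked units have $F=F^\circ$. Marked units have $F=x+t_\xi v$, where $t_\xi=u_0+(1-u_0)t$. For fixed $p$, this is an invertible affine function of $t$, so (10) also holds with $t_\xi$ in place of $t$. The law of $(F,p)$ is therefore absolutely continuous with respect to $(\rho+\lambda_\Lambda)\otimes\operatorname{Leb}$. Thus $p$ has a conditional density given $F$. By (2), $\operatorname{Var}(\pi\mid F)>0$ a.s., so $X=F$ is accepted.

Finally, given $(x,v,p)$, the variable $t$ has a density, and $u_0\to0$ as $\xi\to0$. Translations and dilations act continuously on $L^1$, so the conditional law of $t_\xi$ converges to that of $t$ in total variation. Dominated convergence gives $\|\rho_\xi-\rho\|\to0$. ∎

## D Proof of Theorem 3

Write $\tilde g=g+P$. At any fixed point, the Taylor coefficients of $\tilde g$ up to order $r+1$ are an invertible affine function of the coefficients of $P$. A nonzero rational function of these Taylor coefficients is therefore defined and nonzero for almost every $P$. By Fubini's theorem, for almost every $P$ this holds almost surely at the point $X$.

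(a) Where the first $r$ coordinates of $\tilde g$ have an invertible derivative, the local image of $\tilde g$ is a graph over those coordinates $y\in\mathbb R^r$. Let $f(y)$ be its coordinate number $r+1$. Let $f_2,\dots,f_{r+1}$ be the homogeneous Taylor terms of $f$ at the given point, of degrees $2,\dots,r+1$.

The resultant of $r$ forms in $r$ variables is a polynomial in their coefficients that vanishes exactly when they have a common nonzero complex root (Cox et al., 2005, Chapter 3). Here it is a rational function of the Taylor coefficients of $\tilde g$. It is not identically zero, as $f(y)=\sum_iy_i^{i+1}$ at $y=0$ shows. Let $O'$ be the open set where the derivative is invertible and the resultant is nonzero. For almost every $P$, we have $X\in O'$ a.s.

The set $T=\tilde g(O')$ is $\sigma$-compact and is a countable union of such graphs. Suppose that the intersections of a line with one graph accumulate at a point of that graph. The direction of the line then has a nonzero $y$-component $v$. Along $v$, the function $f$ agrees with an affine function at a sequence of points converging to the given point. Hence $f_2(v)=\dots=f_{r+1}(v)=0$, contradicting the definition of $O'$. Every line therefore meets $T$ in a countable set, and $\ell(T)=0$.

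(b) For almost every $P$, the derivative of $\tilde g$ at $X$ has rank $2k$ a.s. Since $X$ has a density, so does $\tilde g(X)$. A Borel set $T\subset\mathcal K^2$ with $\ell(T)=0$ meets every line parallel to the $\mu_0$-axis in a null set. By Fubini's theorem it is Lebesgue null, so it cannot carry this law. ∎

## E Proof of Theorem 4

(a) The covariates and the grid are independent of $\xi$. Condition on them. For each arm, apply Lemma 1(a) as in Appendix B, using the empirical law $P_n$ of $Q_1,\dots,Q_n$ and the family of sets $c^+\cap\mathcal K^2$. This family has multiplicity at most $N=9^k$. Call the resulting functions $\mathcal E^{(0)}$ and $\mathcal E^{(1)}$.

With probability at least $1-2\alpha-\beta$, three events hold together:

- $\mathcal E^{(0)}+\mathcal E^{(1)}\le2N/\alpha$, by Markov's inequality;
- the sample mean of $\tau(Q)=E[Y(1)-Y(0)\mid Q]$ is within $\sqrt{2\log(2/\alpha)/n}$ of $\tau$, by Hoeffding's inequality;
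- at most $\eta n$ units are inaccurate.

Work on these events and take any admissible $(\gamma,\mathcal T)$. If $\gamma<4\eta$, the expression in braces in (6) exceeds 2 and there is nothing to prove. So let $\gamma\ge4\eta$.

Discard each cube in which more than a share $\gamma/4$ of the units are inaccurate. These cubes contain at most $4\eta n/\gamma$ units. For a remaining cube $c\in\mathcal T$ with $n_c$ units, let $A_c$ consist of its accurate units. These satisfy $F\in c^+$. For every $m\in[0,1]$,

$$
\sum_{i\in A_c}|\pi(Q_i)-m|\ge n_c(\gamma-\gamma/4-\eta)\ge\gamma n_c/2 .
$$

By (2), $s(A_c)\ge\gamma/5$. Let $A$ be the union of the sets $A_c$. Since $|b_d|\le\sqrt{|\kappa_{d,1}|}$, Lemma 1(a) and (8) give

$$
P_n\bigl[(|b_0|+|b_1|)1_A\bigr]\le\sqrt{\frac{5N\ell(\mathcal T^+)}{a\gamma}}\Bigl(\sqrt{\mathcal E^{(0)}}+\sqrt{\mathcal E^{(1)}}\Bigr)\le N\sqrt{\frac{20\,\ell(\mathcal T^+)}{a\alpha\gamma}} .
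$$

On $A$, the error $|\hat\mu_1-\hat\mu_0-\tau(Q)|$ is at most $2\eta+|b_0|+|b_1|$. Elsewhere it is at most 2, and $P_n(A^c)\le o(\mathcal T)+\eta+4\eta/\gamma$. Adding these terms and using $\gamma\le1$ gives the bound in (6). The three events do not depend on $(\gamma,\mathcal T)$, so we may take the infimum.

(b) Write $\rho=\rho_\xi$ and fix $\delta>0$. By inner regularity, there is a compact set $T$ with $\ell(T)=0$ and $\rho(T)>1-\delta$. By (9), there is $\gamma\in(0,1]$ with $P(\sigma\le2\gamma)<\delta$. Let $\mathcal T$ consist of the occupied cubes that meet $T$ and have $\hat s_c\ge\gamma$. It suffices to show that $\ell(\mathcal T^+)\to0$ and $o(\mathcal T)\le2\delta+o_P(1)$.

*The term $\ell(\mathcal T^+)$.* The set $\mathcal T^+$ lies in the closed $2\eta$-neighbourhood $T_n$ of $T$ in the maximum norm. Any sequence of arm-$d$ segments has a convergent subsequence $(x_n,v_n)\to(x,v)$. If $x_n+tv_n\in T_n$ infinitely often, then $x+tv\in T$. The reverse Fatou lemma gives

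$$
\limsup_n\ |v_{n,d,1}|\operatorname{Leb}\{t\in[0,1]:x_n+tv_n\in T_n\}\le\ell(T)=0 .
$$

Hence $\ell(T_n)\to0$.

*The term $o(\mathcal T)$.* Let $\hat\rho(c)=n_c/n$ and $\hat S_c=\hat\rho(c)\hat s_c$, with $\hat S_c=0$ for empty cubes. Let $S_c=\min_mE[|\pi-m|1\{F\in c\}]$. We claim that

$$
\Delta_n=\sum_c\bigl(|\hat S_c-S_c|+|\hat\rho(c)-\rho(c)|\bigr)=o_P(1).
$$

Under the random shift, $\hat F(Q_i)$ and $F(Q_i)$ fall into different cubes with probability at most $\|\hat F(Q_i)-F(Q_i)\|_1/\eta$. Replacing $(\hat F,\hat\pi)$ by $(F,\pi)$ therefore changes $\Delta_n$ by $o_P(1)$. For each fixed $m\in[0,1]$ and each grid,

$$
\sum_cE\bigl|(P_n-P)\bigl[|\pi-m|1\{F\in c\}\bigr]\bigr|\le\sum_c\sqrt{\rho(c)/n}=O\bigl((n\eta^{2k})^{-1/2}\bigr).
$$

The same bound holds for the cube frequencies. The empirical and population terms are Lipschitz in $m$, with constants that each sum to one over the cubes. A finite net of values of $m$ thus proves the claim.

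Next, $S_c/\rho(c)$, evaluated at the cube containing $F$, converges to $\sigma$ in $L^1$, uniformly over shifts. Indeed, averaging over cubes is a contraction on $L^1(\rho)$ that converges uniformly on continuous functions. It therefore converges on all of $L^1(\rho)$, and a finite net again handles the minimum over $m$. Consequently, the cubes that miss $T$ or have $S_c<2\gamma\rho(c)$ have total $\hat\rho$-mass at most $2\delta+o_P(1)$.

Every other occupied cube outside $\mathcal T$ satisfies $\hat S_c<\gamma\hat\rho(c)$ and $S_c\ge2\gamma\rho(c)$. For such a cube,

$$
\gamma\hat\rho(c)\le2\gamma\hat\rho(c)-\hat S_c\le2\gamma\,|\hat\rho(c)-\rho(c)|+|S_c-\hat S_c| .
$$

These cubes have total mass at most $2\Delta_n/\gamma=o_P(1)$. Thus $R\le4\delta+o_P(1)$. Since $\delta$ was arbitrary, $R\to0$ in probability. ∎
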